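# A Moving Average as Measure-Valued Associative Memory: Universality of One Frozen Channel and Optimal Simulation of Stable Mamba

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-context limit of a stable Mamba model is the mean of a readout under the invariant law of its hidden state. We ask which functionals of the context measure can be approximated in this way when the recurrence is frozen and its state is one real number. On a finite vocabulary, away from the boundary of the simplex, the answer is all continuous functionals. This holds for almost every selective channel, and for an exponential moving average with any prescribed decay and almost every token embedding. The moving average also simulates every $r$-contractive recurrent network, of any width and depth, to relative accuracy $\varepsilon$. The readout norm grows by a factor $\varepsilon^{-O(1/\sqrt{1-r})}$, and the order of this exponent is optimal. For continuous content with densities bounded above and below, one frozen channel attains the known minimax rate of the recall–predict task without seeing the query before the context. These results hold even where no readout can be accurate on a single context. In dual form, they show that the law of one discounted sum determines the law of an exchangeable sequence.

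## 1. Introduction

A long context can be modeled as a sample from a probability measure over tokens, so that a sequence model becomes a map on measures. For attention, this viewpoint has produced universality theorems (Furuya et al., 2025) and a minimax theory of associative recall (Kawata & Suzuki, 2026).

Anonymous (2026) extends that theory to Mamba (Gu & Dao, 2024). A contractive recurrence driven by tokens from $\nu$ has an invariant law $\pi_\nu$, and its expected output converges to $\int G\,d\pi_\nu$, where $G$ is the readout. Their construction for recall uses three resources. The query is inserted before the context, the state dimension grows with the accuracy, and the contraction coefficient tends to one. Together these make $\pi_\nu$ concentrate near a feature vector of the queried component.

The limit itself does not require concentration. It uses the whole law $\pi_\nu$, which is infinite-dimensional even for a scalar state. This leads to our central question: **what can the infinite-context limit compute if the recurrence is one fixed scalar channel and only the readout is chosen?**

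The usual universality arguments do not answer this. The available functionals form a linear space with no evident closure under products. Moreover, when the decay is slow, different histories overlap in the state, which cannot be decoded into tokens. Our contributions are as follows.

- We prove that one frozen moving average simulates every stable recurrent network with polynomial overhead, and we determine the optimal order of the exponent.
- We show that readouts of norm $B$ approximate $\beta$-Hölder targets at rate $(\log B)^{-\beta}$. At a fixed stability margin, no architecture has a better rate.
- We prove universality for almost every selective scalar channel, with no separation condition.
- We extend moving-average universality to continuous content, recover the recall–predict learning rate, and obtain a uniqueness theorem for exchangeable sequences.

## 2. Related Work

**Measure-Valued Associative Memory.** The task is due to Kawata & Suzuki (2026). The invariant-law limit, and the use of an S6 layer as a moving average, are taken from Anonymous (2026), the closest work to ours. There the recurrence changes with the accuracy. Here it is fixed before the target and the accuracy are given.

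**Universality of Recurrences.** Linear recurrences with nonlinear readouts are universal when the state is allowed to grow (Boyd & Chua, 1985; Gonon & Ortega, 2020; Wang & Xue, 2023). Orvieto et al. (2024) obtain finite-width guarantees from a lossless encoding of the input. A scalar can store a sequence in its digits when the token maps have disjoint images (Siegelmann & Sontag, 1995). Our results concern expected outputs and need neither a growing state nor a lossless encoding. They are consistent with the information loss that Singh (2026) observes for moving averages on individual sequences. Song (2026) proves stability barriers for a different problem, long-memory forecasting.

**Self-Similar Measures and Mixtures.** Our invariant laws are self-similar measures (Hutchinson, 1981). With enough overlap they are typically absolutely continuous (Shmerkin, 2014). Shafiei et al. (2026) study the map from token probabilities to the invariant law and characterize when its derivative is injective. We need injectivity on all signed mixtures, whose duality with approximation is classical (Blum & Susarla, 1977). Answering a question of Aldous, Evans & Zhou (1999) showed that the laws of all partial sums need not determine an exchangeable sequence; see also Lin (2016). Our degree reduction uses two known ideas: continuation to complex probabilities (Peres, 1992) and a square-root saving in polynomial degree (Newman & Rivlin, 1976).

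## 3. Recall–Predict Task with Measure-Valued Contexts

A token is a pair consisting of a tag $i\in[I]$ and a content value. Given content measures $\mu_1,\dots,\mu_I$, the context and the target for query $i$ are

$$\nu=\frac1I\sum_{j=1}^I\delta_j\otimes\mu_j,\qquad F_\star(\nu,i)=\widetilde F_\star(\mu_i,i).$$

For each query the target is a functional of $\nu$, so we study general functionals of the context.

Except in Section 6.3 and Proposition 6.7(c), the vocabulary is $\mathcal V=\{0,\dots,K\}$ with $K\ge1$. A context measure is then a point $p$ of the simplex $\Delta$. For a fixed $\eta\in(0,1)$, write

$$\Delta^\circ=\{p\in\Delta:\min_a p_a>0\},\qquad \Delta_\eta=\{p\in\Delta:p_0\ge\eta\}.$$

## 4. Stable Networks and the Scalar Student

### 4.1. Stable Networks

For a real function $G$ on a metric space, let $\|G\|=\max\{\sup|G|,\operatorname{Lip}(G)\}$.

**Definition 4.1 (Stable class).** Let $0<r<1$. Take a metric space $Z$ of diameter at most one, an initial state $z_0$, $r$-Lipschitz maps $\Psi_a:Z\to Z$, and a readout with $\|G\|\le B$. The expected output after $T$ i.i.d. tokens is

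$$F^{(T)}(p)=\sum_{a_1,\dots,a_T}p_{a_1}\cdots p_{a_T}\,G(\Psi_{a_T}\circ\cdots\circ\Psi_{a_1}(z_0)).\tag{1}$$

The class $\mathcal S(r,B)$ consists of all limits $F=\lim_T F^{(T)}$ obtained in this way.

Two runs that share their last $T$ tokens end within distance $r^T$. Hence the limit exists, and

$$\sup_\Delta|F-F^{(T)}|\le Br^T.\tag{2}$$

Dimension, depth and nonlinearity are unrestricted. For each query, every Mamba model satisfying Assumption 4.1 of Anonymous (2026) belongs to some $\mathcal S(r,B)$, after its invariant state set is rescaled.

### 4.2. One Frozen Channel

**Definition 4.2 (Scalar channel).** Given decays $\rho_a\in(0,1)$ and distinct values $v_a$, token $a$ updates the state by

$$f_a(h)=\rho_ah+(1-\rho_a)v_a.$$

We label the tokens so that $v_0$ is the smallest value. Let $\pi_p$ be the invariant law. For a bounded Lipschitz readout $G:\mathbb R\to\mathbb R$, set

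$$F_G(p)=\int G\,d\pi_p.$$

The channel is a *moving average* if all decays equal one number $\rho$.

This is an S6 layer with one state, $A=-1$, step size $\log(1/\rho_a)$ and input $v_a$. For a moving average, $\pi_p$ is the law of

$$H=(1-\rho)\sum_{k\ge0}\rho^kv_{X_k},\qquad X_k\overset{\rm i.i.d.}{\sim}p.\tag{3}$$

The query is needed only after the context. Let query $i$ act by $h\mapsto h/2+iD$, with $D$ large enough that the images of the state interval are at distance at least one. Then $I$ readouts of norm at most $B$ combine into one readout of norm at most $2B$. We therefore suppress the query. Piecewise linear interpolation replaces any readout, up to error $\varepsilon$, by a ReLU network with $O(1+\|G\|/\varepsilon)$ units.

## 5. Channel Assumptions and Target Class

### 5.1. Arithmetic Assumptions

**Assumption 5.1 (Nonresonant moving average).** At least one of the following holds:

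1. The numbers $v_1-v_0,\dots,v_K-v_0$ are linearly independent over $\mathbb Q(\rho)$.
2. The decay $\rho$ is transcendental over $\mathbb Q(v_0,\dots,v_K)$.

The first condition covers every decay and almost every embedding. The second covers every injective embedding, including $v_a=a$, for all but countably many decays. Under Assumption 5.1 we normalize $v_0=0$ and $\max_av_a=1$. This preserves the assumption and changes readout norms by a constant factor.

**Assumption 5.2 (Generic selective channel).** The $2K+2$ numbers $\rho_a,v_a$ are algebraically independent over $\mathbb Q$.

This holds almost surely whenever these parameters have a joint density.

### 5.2. Target Class

For $\beta>0$, let $\mathcal G_\beta$ be the unit ball of the Hölder space $C^\beta([0,1]^K)$, viewed as functions of $(p_1,\dots,p_K)$. The case $\beta=1$ means Lipschitz. For a class $\mathcal F$, define

$$\mathcal E_\beta(\mathcal F)=\sup_{F_\star\in\mathcal G_\beta}\ \inf_{F\in\mathcal F}\ \sup_{\Delta_\eta}|F-F_\star|.$$

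## 6. Main Results

### 6.1. Optimal Simulation by a Moving Average

**Theorem 6.1 (Universality and simulation).** *Under Assumption 5.1, there are $C,c,\varepsilon_0>0$, depending only on the channel and $\eta$, such that the following hold.*

*(a) The functions $F_G$ are dense in $C(\Delta_\eta)$.*

*(b) For every $r\in(0,1)$, $B>0$, $F\in\mathcal S(r,B)$ and $0<\varepsilon\le1/2$, some readout $G$ satisfies*

$$\sup_{\Delta_\eta}|F-F_G|\le B\varepsilon,\qquad \|G\|\le B\,\varepsilon^{-C/\sqrt{1-r}}.$$

*(c) For every $r\in[1/2,1)$ there is $F\in\mathcal S(r,1)$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$\sup_{\Delta_\eta}|F-F_G|\le\varepsilon\quad\Longrightarrow\quad\|G\|\ge\varepsilon^{\,1-c/\sqrt{1-r}}.$$

The simulated network enters the bound only through $r$ and $B$, and its memory may be much longer than that of the channel. By (2), the same readout has error at most $2B\varepsilon$ at every context length beyond $O(\log(1/\varepsilon)/\sqrt{1-r})$.

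The proof starts at the left endpoint of the support of $\pi_p$. There, rescaling the state by $\rho$ multiplies probabilities by exactly $p_0$. The whole law is a signed sum of translates of this scale-invariant piece, with coefficients that are polynomials in the ratios $p_a/p_0$. In a mixture over $p$, these translates can be removed one at a time from the left. This recovers every moment of the mixing measure.

**Theorem 6.2 (Matching approximation rates).** *Under Assumption 5.1, for $B\ge2$ and $0<r<1$,*

$$\mathcal E_\beta(\{F_G:\|G\|\le B\})\asymp(\log B)^{-\beta},\qquad 
\mathcal E_\beta(\mathcal S(r,B))\ge c\left(\frac{\sqrt{1-r}}{\log(B/(1-r))}\right)^{\beta}.$$

*The constants depend only on the channel, $\eta$ and $\beta$.*

For fixed $r$, choosing the entire network separately for each target therefore improves on the frozen channel by at most a constant factor. The second bound also shows what a small stability margin buys. Approximating all Lipschitz targets within $\varepsilon$, with $B$ polynomial in $1/\varepsilon$, forces $1-r=O(\varepsilon^2\log^2(1/\varepsilon))$.

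### 6.2. Selective Channels

**Theorem 6.3 (Almost every channel is universal).** *Under Assumption 5.2, the functions $F_G$ are dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\Delta^\circ$.*

Selective channels lack the convolution structure of (3), and the graphs of their token maps can cross. The proof follows the leftmost support point of a signed mixture through these crossings.

### 6.3. Continuous Content and Learning

Let $X=[I]\times[0,1]^d$. For $0<\kappa<1$, let $\mathcal K_\kappa$ be the weakly compact set of probability measures whose density, relative to the uniform law on $X$, lies in $[\kappa,1/\kappa]$. An embedding $v:X\to\mathbb R$ defines $F_{G,v}(\nu)=\mathbb E\,G(H)$ through (3), with $X_k\sim\nu$.

**Theorem 6.4 (Continuous content).** *Fix any $\rho\in(0,1)$. For every $v$ in a dense $G_\delta$ subset of $C(X)$, the functions $F_{G,v}$ are dense in $C(\mathcal K_\kappa)$ for all $\kappa$.*

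We recall the statistical model of Anonymous (2026). Let $(e_j)$ be a continuous Mercer basis with eigenvalues $0<\lambda_j\le Ce^{-cj^\alpha}$, and put

$$\|\mu\|_\gamma^2=\sum_j\lambda_j^{-\gamma}\Big(\int e_j\,d\mu\Big)^2.$$

Fix $\gamma_f<0<\gamma_b$. Content measures satisfy $\|\mu\|_{\gamma_b}\le R_b$. Each $\widetilde F_\star(\cdot,i)$ is bounded by $M$ and is $L$-Lipschitz for $\|\cdot\|_{\gamma_f}$. The learner observes $n$ i.i.d. pairs $(\nu,i)$, labeled by $F_\star$ plus independent Gaussian noise of fixed variance.

**Corollary 6.5 (Learning with a frozen state).** *Fix $I$, $\rho$ and an embedding from Theorem 6.4. Suppose that the content densities lie in $[\kappa,1/\kappa]$. There are finite classes of readouts whose least-squares estimators satisfy*

$$\sup_{F_\star}\mathbb E\|\widehat F_n-F_\star\|_{L^2}^2\le C\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}.$$

This is the rate that Anonymous (2026) obtains with two Mamba layers and shows to be minimax optimal in the exponent. Here the recurrence has one state, does not depend on $n$, and scans the context without knowing the query.

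### 6.4. Exchangeable Sequences

**Theorem 6.6 (One discounted sum suffices).** *Let Assumption 5.1 hold. Among infinite exchangeable $\mathcal V$-valued sequences in which token $0$ occurs almost surely, the law of $\sum_{k\ge0}\rho^kv_{X_k}$ determines the law of the sequence.*

### 6.5. Limits of the Results

**Proposition 6.7.** *The following hold for moving averages.*

*(a) If $\rho=1/2$ and $K\ge2$, no embedding is universal on all of $\Delta$, and Theorem 6.6 fails without its condition on token $0$.*

*(b) If $\rho=1/2$, $K=30$ and $v_a=a$, universality fails on a six-point subset of $\Delta^\circ$.*

*(c) No continuous embedding is universal on all of $\mathcal P([0,1]^d)$.*

*(d) Fix distinct values $v_a$. For almost every $\rho>1/(K+1)$, there are $p,p'\in\Delta^\circ$ and $c>0$ such that every readout satisfies*

$$\int(G-p_1)^2\,d\pi_p+\int(G-p_1')^2\,d\pi_{p'}\ge c.$$

Parts (a)–(c) show that the hypotheses cannot simply be dropped. Part (d) shows that universality holds for channels that cannot estimate even one token probability to arbitrary accuracy from a single infinite context.

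## 7. Conclusion

One frozen scalar channel is universal in the measure-valued limit, and a moving average simulates every stable network with polynomial overhead of optimal order. Query insertion, a growing state and a contraction coefficient near one are therefore unnecessary for expressivity or for the learning rate in this limit. In the construction of Anonymous (2026), they also make the output concentrate on individual contexts, a property that the expected output does not record.

Several questions remain open. Our constants depend on the vocabulary and on gaps in the embedding, and the proof gives very large values for them. We prove no bound on readout norms for selective channels or for continuous content. We also do not classify the exceptional channels.

## A. Proof of Theorem 6.1

Write $u_p(t)=\pi_p((-\infty,t])$. For a finite signed measure $\Lambda$ on the simplex, a subscript $\Lambda$ denotes integration over $p$. For example, $u_\Lambda(t)=\int u_p(t)\,d\Lambda(p)$. We write $\varphi\Lambda$ for the measure with density $\varphi$ relative to $\Lambda$.

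In this appendix, measures live on $\Delta_\eta$ and $\alpha\in\mathbb N_0^K$ is a multi-index. Constants $C\ge1$, $c>0$ and $\theta\in(0,1)$ depend only on the channel and $\eta$, and may change between lines. For $1\le a\le K$, put

$$x_a=\frac{p_a}{p_0},\qquad y_a=\frac{p_a}{p_0+\cdots+p_a},\qquad w_a=\frac{1-\rho}{\rho}v_a.$$

With $y_0=1$, the formula $p_a=y_a\prod_{b>a}(1-y_b)$ defines a polynomial map from $[0,1]^K$ onto $\Delta$.

### A.1. Expansion at the left endpoint

Define exponents $0=\omega_0<\omega_1<\cdots$ and polynomials $c_j$ by the formal expansion

$$\prod_{k\ge0}\Big(1+\sum_{a=1}^Kx_az^{\rho^{-k}w_a}\Big)^{-1}=\sum_{j\ge0}c_j(x)z^{\omega_j}.\tag{4}$$

The exponents are the finite sums $\sum_{k,a}n_{k,a}\rho^{-k}w_a$ with $n_{k,a}\in\mathbb N_0$. Only finitely many arrays $(n_{k,a})$ give an exponent below any fixed bound.

**Lemma A.1 (Endpoint expansion).** *There are functions $s_p$, vanishing on $(-\infty,0)$ and locally bounded uniformly in $p\in\Delta_\eta$, such that*

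$$s_{p_0^n\Lambda}(t)=s_\Lambda(\rho^nt)\quad(n\in\mathbb Z),\qquad u_\Lambda(t)=\sum_js_{c_j\Lambda}(t-\omega_j).\tag{5}$$

*Proof.* Invariance gives $u_p(\rho t)=p_0u_p(t)+\sum_{a\ge1}p_au_p(t-w_a)$. Thus $U_k(t)=p_0^{-k}u_p(\rho^kt)$ satisfies

$$U_{k+1}(t)=U_k(t)+\sum_{a\ge1}x_aU_k(t-\rho^{-k}w_a).$$

The value $U_k(t)$ stops changing once $\rho^{-k}\min_aw_a>t$. Call its final value $s_p(t)$. This gives the local bound, and $U_k(\rho t)=p_0U_{k+1}(t)$ gives $s_p(\rho t)=p_0s_p(t)$.

On functions vanishing on $(-\infty,0)$, each step of the recursion is inverted by a geometric series of shifts, which is finite on bounded intervals. Hence $u_p(t)=\sum_jc_j(x)s_p(t-\omega_j)$. Integrate both identities over $p$. □

**Lemma A.2 (Spanning).** *The polynomials $c_j$ span $\mathbb R[x_1,\dots,x_K]$.*

*Proof.* Suppose that the first condition of Assumption 5.1 holds. An array contributes to the exponent $\sum_a\alpha_aw_a$ only if $\sum_kn_{k,a}\rho^{-k}=\alpha_a$ for each $a$. Its total degree $\sum n_{k,a}$ is then at most $|\alpha|$, with equality only when it is supported on $k=0$. The coefficient is therefore

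$$(-1)^{|\alpha|}\frac{|\alpha|!}{\alpha_1!\cdots\alpha_K!}x^\alpha+\text{terms of lower degree}.$$

Induction on the degree proves the claim.

Under the second condition, write $(1+\sum_ax_az^{v_a})^{-1}=\sum_\ell q_\ell(x)z^\ell$. By transcendence, a finite sum $\sum_k\rho^{-k}\ell_k$ of these exponents determines every $\ell_k$. Thus every finite product of the $q_\ell$ is some $c_j$. Also, $q_{v_a}+x_a$ is a polynomial in the variables $x_b$ with $v_b<v_a$. Hence the $q_\ell$ generate the polynomial algebra. □

### A.2. Recovery of moments

**Lemma A.3 (Extrapolation).** *Let $\mathsf m$ be a seminorm on measures with $\mathsf m\le A\|\cdot\|_{\rm TV}$. Let $\varphi$ be continuous with values in $[\eta',1]$, where $0<\eta'<1$. Suppose that $\|\Lambda\|_{\rm TV}\le1$ and $\mathsf m(\varphi^k\Lambda)\le L^k\delta$ for all $k\ge0$. Then*

$$\mathsf m(\varphi^n\Lambda)\le C_0^{|n|+1}\delta^{\theta_0}\qquad(n\in\mathbb Z),$$

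*where $C_0$ and $\theta_0\in(0,1)$ depend only on $A,L,\eta'$.*

*Proof.* Choose $\theta_0$ so small that $\xi=(1+L)^{\theta_0}(1-\eta')^{1-\theta_0}<1-\eta'/2$. Then

$$\mathsf m((1-\varphi)^j\Lambda)\le\min\{(1+L)^j\delta,\ A(1-\eta')^j\}\le A^{1-\theta_0}\delta^{\theta_0}\xi^j.$$

By Cauchy's estimate on $|1-z|=1-\eta'/2$, the coefficient of $(1-z)^j$ in $z^n$ has modulus at most $(2/\eta')^{|n|}(1-\eta'/2)^{-j}$. Sum the resulting geometric series. □

Write $[\phi]_R=\int_0^R|\phi|$ and $N(\Lambda)=[u_\Lambda]_2$. On $[1,\infty)$, the function $u_\Lambda$ equals the total mass of $\Lambda$. Therefore $N(\Lambda)$ bounds both $|\Lambda(\Delta_\eta)|$ and the integral of $|u_\Lambda|$ over any interval of length at most one.

**Lemma A.4 (Moment bound).** *If $\|\Lambda\|_{\rm TV}\le1$, then for every $\alpha$,*

$$\Big|\int y^\alpha\,d\Lambda\Big|\le C^{|\alpha|+1}N(\Lambda)^\theta.$$

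*Proof.* By Lemma A.2, choose $R\ge2$ such that each $x_ac_j$ with $\omega_j\le2$ is a linear combination of the $c_i$ with $\omega_i\le R$. Let $J$ be the last index with $\omega_J\le R$. Set

$$\gamma=\min\{1,\ \min_{j\le J}(\omega_{j+1}-\omega_j)\},\qquad E_j(\Lambda)=[s_{c_j\Lambda}]_{R+1},$$

and choose an integer $k$ with $\rho^{-k}\gamma\ge R+1$. For every $\Lambda$ and $j\le J$, the identities (5) give

$$[s_{c_j\Lambda}]_\gamma\le N(\Lambda)+\sum_{i<j}E_i(\Lambda),\tag{6}$$

$$E_j(\Lambda)\le\rho^{-k}[s_{c_jp_0^{-k}\Lambda}]_\gamma,\tag{7}$$

$$N(\Lambda)\le\sum_{\omega_j\le2}E_j(\Lambda).\tag{8}$$

Here (6) is the expansion restricted to $[\omega_j,\omega_j+\gamma)$, and (7) is a change of variables.

*A linear estimate.* Insert (6), applied to $p_0^{-k}\Lambda$, into (7), and induct on $j$. With $m=(J+1)k$, this bounds every $E_j(\Lambda)$ by $C\max_{0\le n\le m}N(p_0^{-n}\Lambda)$. Apply (8) to $x_a\Lambda$ and use the choice of $R$. For every $\Lambda$, we obtain

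$$N(x_a\Lambda)\le C\max_{0\le n\le m}N(p_0^{-n}\Lambda).\tag{9}$$

*A Hölder estimate.* Now let $\|\Lambda\|_{\rm TV}\le1$, so that $N(\Lambda)\le2$. By (5), the seminorm $\mathsf m(\Lambda')=[s_{\Lambda'}]_\gamma$ satisfies $\mathsf m(p_0^l\Lambda')\le\rho^{-l}\mathsf m(\Lambda')$ for $l\ge0$. Apply Lemma A.3 to a fixed multiple of $c_j\Lambda$. Together with (7) and (6), it gives

$$E_j(p_0^n\Lambda)\le C^{|n|+1}\Big(N(\Lambda)+\sum_{i<j}E_i(\Lambda)\Big)^{\theta_0}.$$

Induction on $j$ bounds the right side by $C^{|n|+1}N(\Lambda)^{\theta_0^{j+1}}$. By (8),

$$N(p_0^n\Lambda)\le C^{|n|+1}N(\Lambda)^\theta\qquad(n\in\mathbb Z).\tag{10}$$

*Moments.* A monomial $P$ of degree $T$ in $p$ is $p_0^T$ times at most $T$ factors $x_a$. Apply (9) to each factor, and then apply (10) once. This gives

$$\Big|\int P\,d\Lambda\Big|\le N(P\Lambda)\le C^{T+1}N(\Lambda)^\theta.\tag{11}$$

Since (10) is used only once, $\theta$ does not depend on $T$.

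Finally, let $\varphi=\prod_{a=1}^K(p_0+\cdots+p_a)\in[\eta^K,1]$ and $Q=y^\alpha\varphi^{|\alpha|}\in[0,1]$. For $l\ge0$, the polynomial $Q\varphi^l$ is a product of $K(|\alpha|+l)$ linear forms with coefficients in $\{0,1\}$. By (11), its integral has modulus at most $C^{|\alpha|+l+1}N(\Lambda)^\theta$. Apply Lemma A.3 to $Q\Lambda$, with $\mathsf m$ the modulus of the total mass and $n=-|\alpha|$. □

### A.3. Readouts for polynomials

**Lemma A.5.** *Let $P(y)$ have degree at most $n\ge1$ in each variable, with $|P|\le2$ on $[0,1]^K$. For $0<\delta\le1$, some readout satisfies*

$$\sup_{\Delta_\eta}|P-F_G|\le\delta,\qquad\|G\|\le(C^n/\delta)^{1/\theta}.$$

*Proof.* Let $D(\Lambda)=\sup_{\|G\|\le1}\int F_G\,d\Lambda$. Integration by parts gives

$$\int F_G\,d\Lambda=G(1)u_\Lambda(1)-\int_0^1G'u_\Lambda.$$

Taking $G=\pm1$, and then $G(h)=\int_h^1\operatorname{sign}u_\Lambda$ on $[0,1]$, shows that $N(\Lambda)\le2D(\Lambda)$.

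Expansion in products of shifted Chebyshev polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^n$. Put $B=(\delta/2)(2C^n/\delta)^{1/\theta}$, with $C$ large enough. Lemma A.4 and the inequality $t^\theta\le1+t$ give

$$\int P\,d\Lambda\le C^nD(\Lambda)^\theta\le\delta/2+BD(\Lambda)\qquad(\|\Lambda\|_{\rm TV}\le1).$$

By Hahn–Banach separation, the distance from $P$ to the convex set $\{F_G:\|G\|\le B\}$ is at most $\delta/2$. □

### A.4. Degree reduction for stable networks

We use two classical facts (Timan, 1963). Favard's inequality bounds the distance of a smooth $2\pi$-periodic function $f$ from trigonometric polynomials of degree $n$ by $(\pi/2)n^{-k}\|f^{(k)}\|_\infty$. The de la Vallée Poussin operator $V_n$ has norm at most $3$, preserves evenness, reproduces degree $n$, and has range in degree $2n$.

**Lemma A.6.** *For $F\in\mathcal S(r,1)$ and $0<\varepsilon\le1/2$, there is a polynomial in $y$ within $\varepsilon$ of $F(p(y))$ on $[0,1]^K$ whose degree in each variable is at most $C\log(1/\varepsilon)/\sqrt{1-r}$.*

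*Proof.* Put $\zeta=\sqrt{1-r}$ and $T=\lceil\zeta^{-2}\log(2/\varepsilon)\rceil$. By (2), it suffices to approximate $F^{(T)}$ within $\varepsilon/2$.

Substitute $y_a=\cos^2(\phi_a/2)$. For complex $\phi$, induction on $K$ gives

$$\sum_{a=0}^K|p_a|\le\prod_{a=1}^K(|y_a|+|1-y_a|)=\prod_{a=1}^K\cosh(\operatorname{Im}\phi_a).$$

If $|\operatorname{Im}\phi_a|\le\zeta$ and the other coordinates are real, then (1) gives

$$|F^{(T)}|\le(\cosh\zeta)^T\le e^{T\zeta^2/2}\le2/\varepsilon.$$

Cauchy's estimate yields $|\partial_{\phi_a}^kF^{(T)}|\le(2/\varepsilon)(k/\zeta)^k$ for real $\phi$. Take $n=\lceil ek/\zeta\rceil$. Applying $V_n$ in one variable causes error at most $4\pi e^{-k}/\varepsilon$. Applying it in all variables multiplies this bound by at most $K3^K$. The total error is at most $\varepsilon/2$ for $k=\lceil C\log(1/\varepsilon)\rceil$. The result is even in each $\phi_a$, so it is a polynomial of degree at most $2n$ in each $y_a$. □

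### A.5. Proof of Theorem 6.1

Polynomials in $y$ are dense in $C(\Delta_\eta)$, so Lemma A.5 proves (a). For (b), divide by $B$ and apply Lemmas A.6 and A.5, each with error $\varepsilon/2$.

For (c), take $Z=[0,1]$, the identity readout, $\Psi_0(z)=rz+1-r$, and $\Psi_a\equiv1-r$ for $a\ne0$. The stationary mean is

$$F(p)=\frac{1-r}{1-rp_0}.$$

Restrict to $p=(p_0,1-p_0,0,\dots,0)$, and map $p_0\in[\eta,1]$ affinely to $t\in[-1,1]$. Then

$$F=\frac{A-1}{A-t},\qquad A=1+\frac{2(1-r)}{r(1-\eta)}.$$

By Chebyshev's formula (Akhiezer, 1956), the best uniform error for $1/(A-t)$ by polynomials of degree $n$ is $(A-\sqrt{A^2-1})^n/(A^2-1)$. The best error for $F$ is therefore at least $c\exp(-Cn\sqrt{1-r})$. For a small constant $c'>0$ and all small $\varepsilon$, this is at least $2\varepsilon$ when $n=\lceil c'\log(1/\varepsilon)/\sqrt{1-r}\rceil$.

By (2), $F_G$ is within $\|G\|\rho^n$ of a polynomial of degree $n$. Hence $2\varepsilon\le\varepsilon+\|G\|\rho^n$, which proves (c). □

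## B. Proof of Theorem 6.2

**Upper bound.** For $F_\star\in\mathcal G_\beta$, the function $F_\star(p(y))$ lies in a fixed ball of $C^\beta([0,1]^K)$. Jackson's theorem on the cube (Timan, 1963) gives a polynomial of coordinate degree $n$ within $Cn^{-\beta}$ of it. Lemma A.5 with $\delta=n^{-\beta}$ then gives a readout with error $O(n^{-\beta})$ and norm at most $C^n$. Take $n$ proportional to $\log B$. Bounded values of $B$ are covered by $G=0$.

**Lower bound.** Put $Y=B/(1-r)\ge2$, and restrict to the segment $p=(1-t,t,0,\dots,0)$ with $0\le t\le1-\eta$. On it, $y=(t,0,\dots,0)$. For $A\ge1$, Lemma A.6 shows that every $F\in\mathcal S(r,B)$ is within $BY^{-A}\le Y^{1-A}$ of a polynomial in $t$ of degree at most

$$n=\lceil CA\log Y/\sqrt{1-r}\rceil.$$

For small $c>0$, the target

$$F_\star(p)=cn^{-\beta}\cos\frac{\pi(n+1)p_1}{1-\eta}$$

belongs to $\mathcal G_\beta$. It alternates between $\pm cn^{-\beta}$ at $n+2$ points of the segment, so its distance from polynomials of degree $n$ is at least $cn^{-\beta}$. Since $n\le2CAY^2$, a large constant $A$ gives $Y^{1-A}\le cn^{-\beta}/2$ for all $Y\ge2$. This proves the bound for $\mathcal S(r,B)$. The lower bound for the channel follows from $\{F_G:\|G\|\le B\}\subset\mathcal S(\rho,B)$. □

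## C. Proof of Theorem 6.3

Measures now live on $\mathcal K\subset\Delta^\circ$. By Hahn–Banach, it suffices to show that $u_\Lambda\equiv0$ implies $\Lambda=0$.

### C.1. Leftmost support points

Write $f_a(t)=\rho_at+g_a$. The numbers $\rho_a,g_a$ are algebraically independent. Add a letter $*$ with $\rho_*=1$, $g_*=0$ and $p_*=-1$. Invariance becomes

$$\sum_{a\in\mathcal V\cup\{*\}}u_{p_a\Lambda}(f_a^{-1}(t))=0.\tag{12}$$

Define

$$\tau(\Lambda)=\inf\{t:u_\Lambda(t)\ne0\}\in[v_0,\infty],\qquad \sigma_a(\Lambda)=f_a(\tau(p_a\Lambda)),\qquad\sigma(\Lambda)=\min_a\sigma_a(\Lambda).$$

We use two facts repeatedly.

**(T)** The minimum defining $\sigma(\Lambda)$ is attained at least twice. Otherwise exactly one term of (12) would be nonzero at some point.

**(W)** Let $\varphi\in C(\mathcal K)$ vanish nowhere. If $\tau(\varphi^n\Lambda)\ge t$ for all $n\ge1$, then the same holds for all $n\in\mathbb Z$. Indeed, every integer power of $\varphi$ is a uniform limit of polynomials in $\varphi$ without constant term.

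Let $f=\min_af_a$, with $*$ included. This function is continuous and strictly increasing. A letter $a$ is *active* at $t$ if $f_a(t)=f(t)$. A *corner* is a point with more than one active letter.

### C.2. Arithmetic of corners

Let $\mathbf e_a$ be the unit vectors of $\mathbb Z^{\mathcal V}$, with $\mathbf e_*=0$. For $n\in\mathbb Z^{\mathcal V}$, we use the multi-index notation $\rho^n$ and $p^n$.

The numbers $\rho^ng_a$, for $a\in\mathcal V$, are linearly independent over $\mathbb Q$. Let $\mathcal R$ be their integer span, and let $\mathcal R'$ be the integer span of those with $n\ne0$. Write $t\sim t'$ if $\rho^nt-t'\in\mathcal R$ for some $n$. This is an equivalence relation, and $f_a(t)\sim t$. For distinct letters $b,c$, the graphs of $f_b$ and $f_c$ cross at

$$h_{bc}=\frac{g_c-g_b}{\rho_b-\rho_c}.$$

**Lemma C.1.** *If $\rho^nh_{bc}-h_{b'c'}\in\mathcal R$, then $\{b,c\}=\{b',c'\}$ and $n\in\mathbb Z(\mathbf e_b-\mathbf e_c)$. In particular, each corner has exactly two active letters, and distinct corners are inequivalent.*

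*Proof.* We may assume $c\ne*$ and treat the parameters as indeterminates. The coefficient of $g_c$ in $\rho^nh_{bc}$ has a pole along $\rho_b=\rho_c$. Laurent polynomials have no such pole, so $h_{b'c'}$ must have one. This forces the pairs to coincide. Then $(\rho^n-1)/(\rho_b-\rho_c)$ is a Laurent polynomial. Thus $\rho^n=1$ on $\rho_b=\rho_c$, which gives the condition on $n$. □

### C.3. Continuation through corners

Let $\mathcal T$ be the set of finite values of $\tau$, over all signed measures on $\mathcal K$.

**Lemma C.2.** *The following hold for every real $t$.*

- $P(t)$: *If $b$ is active at $t$ and $\tau(p_b\Lambda)\ge t$, then $\sigma(\Lambda)\ge f(t)$.*
- $Q(t)$: *For some $\delta>0$, the interval $(t,t+\delta)$ does not meet $\mathcal T$.*

*Proof.* Both statements hold for $t<v_0$. Suppose that one fails somewhere, and let $t^*$ be the infimum of the points of failure.

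*Step 1: $P(t^*)$ holds.* Let $b$ be active just to the left of $t^*$. Letting $t\uparrow t^*$ proves the assertion for $b$. Suppose that another letter $c$ is active at $t^*$, and put $\varphi=p_c/p_b$. The assertion for $b$ shows that multiplication by $\varphi$ preserves the property $\tau\ge t^*$. By (W), so does multiplication by $1/\varphi$. This reduces the assertion for $c$ to the one for $b$.

*Step 2: descent to a corner.* Suppose that a measure $M$ has $\tau(M)=t<t^*$, and that $t$ is not a corner. Let $b$ be its active letter, and put $\Lambda=M/p_b$. By $P(t)$, we have $\sigma(\Lambda)=\sigma_b(\Lambda)=f(t)$. By (T), some $a\ne b$ also has $\sigma_a(\Lambda)=f(t)$. Hence

$$\tau(p_a\Lambda)=f_a^{-1}(f(t))<t,$$

and this point is equivalent to $t$. Replace $M$ by $p_a\Lambda$ and repeat. An infinite descent would contradict $Q$ at its limit. The process therefore stops at a corner $h\le t$ with $h\sim t$.

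*Step 3: invariance at earlier corners.* Let $h<t^*$ be a corner with left letter $b$ and right letter $c$. We claim that

$$\tau(M)>h\quad\Longrightarrow\quad\tau((p_b/p_c)^kM)>h\quad(k\in\mathbb Z).\tag{13}$$

By $Q(h)$, choose $t\in(h,t^*)$ such that $c$ is active at $t$ and $(h,t)$ does not meet $\mathcal T$. If $\tau(M)>h$, then $\tau(M)\ge t$. Now $P(t)$ gives $\sigma_b(M/p_c)\ge f(t)>f_b(h)$. Thus $\tau((p_b/p_c)M)$ exceeds $h$, and so it is at least $t$. Iterate and apply (W).

*Step 4: inactive letters do not tie.* Suppose that two distinct letters $a,a'$, both inactive at $t^*$, satisfy

$$\sigma(\Lambda)=\sigma_a(\Lambda)=\sigma_{a'}(\Lambda)=f(t^*).$$

Put $\Phi(m)=\rho^m\tau(p^m\Lambda)$. Whenever $\sigma_b(p^n\Lambda)=\sigma_c(p^n\Lambda)<\infty$, we have

$$\Phi(n+\mathbf e_b)-\Phi(n+\mathbf e_c)=\rho^n(g_c-g_b).\tag{14}$$

The sign of $p_*$ does not affect $\tau$ and can be ignored here.

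Both $\tau(p_a\Lambda)$ and $\tau(p_{a'}\Lambda)$ are smaller than $t^*$. Run Step 2 from these two measures. The descents end at $\pm p^m\Lambda$ and $\pm p^{m'}\Lambda$, with corners $h,h'<t^*$. Each descent step is an instance of (14) with $\sigma(p^n\Lambda)<f(t^*)$, and hence with $n\ne0$. Adding these identities and the one for the tie gives

$$\rho^mh-\rho^{m'}h'\in g_{a'}-g_a+\mathcal R'.\tag{15}$$

By Lemma C.1, $h=h'=h_{bc}$ and $m-m'=k(\mathbf e_b-\mathbf e_c)$ for the active pair $b,c$ of this corner. We name the pair so that $k\ge0$. The left side of (15) telescopes to

$$\sum_{j=0}^{k-1}\rho^{n_j}(g_c-g_b),\qquad n_j=m'+j(\mathbf e_b-\mathbf e_c)-\mathbf e_c.$$

We have $\tau(p_c\Lambda)>h$, because $\sigma_c(\Lambda)\ge f(t^*)>f_c(h)$. If some $n_j$ were zero, (13) would then give $\tau(p^{m'}\Lambda)>h$, which is false. So the sum lies in $\mathcal R'$. Now (15) gives $g_{a'}-g_a\in\mathcal R'$, a contradiction.

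*Step 5: continuation beyond $t^*$.* Let $c$ be active just to the right of $t^*$. For each letter $a$ inactive at $t^*$, the point $t_a=f_a^{-1}(f(t^*))$ is smaller than $t^*$. Using $Q(t_a)$, choose $t'>t^*$ such that none of these $\sigma_a$ takes a value in $(f(t^*),f(t'))$. We also require that $c$ be the only active letter on $(t^*,t']$.

Suppose that $\tau(p_b\Lambda)>t^*$ for some letter $b$ active at $t^*$. We claim that

$$\sigma_a(\Lambda)\ge f(t')\quad\text{for every }a\text{ inactive at }t^*.\tag{16}$$

By $P(t^*)$, it suffices to exclude $\sigma_a(\Lambda)=f(t^*)$. If $t^*$ is not a corner, this equality and (T) would contradict Step 4. If $t^*$ is a corner, the equality would give $t_a\in\mathcal T$. Step 2 would then make $t^*$ equivalent to a smaller corner, contrary to Lemma C.1. This proves (16).

If $t^*$ is not a corner, (16) and (T) show that $\tau(p_c\Lambda)>t^*$ implies $\sigma(\Lambda)\ge f(t')$, and hence $\tau(p_c\Lambda)\ge t'$. So $(t^*,t')$ does not meet $\mathcal T$, and $P$ holds on it.

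If $t^*$ is a corner, let $b$ be its left letter and put $\varphi=p_c/p_b$. For $t\in(t^*,t')$, set

$$t''=\min\{f_c^{-1}(f_b(t)),\ t'\}>t.$$

Suppose that $\tau(M)\ge t$. By (16), every $\sigma_a(M/p_b)$ with $a\ne c$ is at least $f_c(t'')$. By (T), $\tau(\varphi M)\ge t''$. Iteration and (W) give $\tau(\varphi^nM)\ge t''$ for all $n\in\mathbb Z$. The case $n=0$ shows that $t\notin\mathcal T$. The case $n=-1$ shows that $\tau(p_c\Lambda)\ge t$ implies $\tau(p_b\Lambda)\ge t$. Together with (16), this is $P(t)$.

In both cases $P$ and $Q$ hold on $(-\infty,t')$, contradicting the definition of $t^*$. □

### C.4. Proof of Theorem 6.3

Let $c\in\mathcal V$ have the smallest decay. It is active for all large $t$. If $\tau(\Lambda)=\infty$, Lemma C.2 gives $\sigma(\Lambda/p_c)=\infty$. Hence $\tau((p_a/p_c)\Lambda)=\infty$ for every $a$.

A measure with $\tau=\infty$ has total mass zero. By iteration, $\Lambda$ annihilates every polynomial in the ratios $p_a/p_c$. These ratios separate the points of $\mathcal K$, so $\Lambda=0$ by Stone–Weierstrass. □

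## D. Proofs of Theorem 6.4 and Corollary 6.5

*Proof of Theorem 6.4.* For bounded measurable embeddings $v,v'$, coupling the tokens gives

$$\sup_{\mathcal K_\kappa}|F_{G,v}-F_{G,v'}|\le\kappa^{-1}\|G\|\,\|v-v'\|_{L^1}.\tag{17}$$

Fix $F\in C(\mathcal K_\kappa)$ and $\varepsilon>0$. Let $U$ be the set of $v\in C(X)$ for which some readout has $\sup_{\mathcal K_\kappa}|F-F_{G,v}|<\varepsilon$. By (17), $U$ is open.

To prove that $U$ is dense, fix $v\in C(X)$ and $\delta>0$. Partition $X$ into $K+1$ congruent cubes, and let $\bar\nu\in\mathcal K_\kappa$ be the histogram of $\nu$. For a fine partition, $v$ oscillates by less than $\delta/2$ on each cube. Uniform continuity of $F$ in $W_1$ also gives $|F(\nu)-F(\bar\nu)|<\varepsilon/4$ for all $\nu\in\mathcal K_\kappa$.

Choose $v'$ constant on each cube, within $\delta$ of $v$, and satisfying the first condition of Assumption 5.1. The quantity $F(\bar\nu)$ is a continuous function of the cube probabilities, each of which is at least $\kappa/(K+1)$. By Tietze extension and Theorem 6.1(a), some $F_{G,v'}$ approximates it within $\varepsilon/4$.

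Now approximate $v'-v$ in $L^1$ by a continuous function $w$ with $|w|\le\delta$. By (17), a close enough approximation gives $v+w\in U$. Thus $U$ is dense. Apply Baire's theorem over rational $\kappa$ and $\varepsilon$, and over a countable dense set of targets for each $\kappa$. □

*Proof of Corollary 6.5.* Take $D=O((\log(1/\varepsilon))^{1/\alpha})$ large enough that, uniformly over the content class,

$$\sum_{j>D}\lambda_j^{-\gamma_f}\Big(\int e_j\,d\mu\Big)^2\le R_b^2\sup_{j>D}\lambda_j^{\gamma_b-\gamma_f}\le\varepsilon^2.$$

The content class is weakly closed by Fatou's lemma, and this tail bound makes every target weakly continuous on it. Hence Theorem 6.4 applies to each query, after Tietze extension.

A grid on the first $D$ coefficients covers the content class by $(C\sqrt D/\varepsilon)^D$ sets of $\|\cdot\|_{\gamma_f}$-diameter at most $3\varepsilon$. Round the target values at one point of each set, for each query, and keep one target for each resulting pattern. This gives a uniform $C\varepsilon$-net of targets with log-cardinality at most

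$$I\exp\{C(\log(1/\varepsilon))^{1+1/\alpha}\}.$$

Replace each member by a readout approximation within $\varepsilon$, and call the resulting class $\mathcal H$. For a finite, uniformly bounded class and Gaussian noise, least squares satisfies (Schmidt-Hieber, 2020, Lemma 4)

$$\mathbb E\|\widehat F_n-F_\star\|_{L^2}^2\le C\Big(\min_{F\in\mathcal H}\|F-F_\star\|_{L^2}^2+\frac{1+\log|\mathcal H|}{n}\Big).$$

Choose $\log(1/\varepsilon)=c(\log n)^{\alpha/(\alpha+1)}$ with $c$ small. Then $\log|\mathcal H|\le I\sqrt n$ for large $n$, and the bound follows. □

## E. Proof of Theorem 6.6

By de Finetti's theorem, each such sequence is a mixture of i.i.d. sequences, with mixing measure concentrated on $\{p_0>0\}$. Let $\Lambda$ be the difference of two mixing measures that give the same law of the discounted sum. Then $u_\Lambda\equiv0$. Let $\Lambda_\eta$ be the restriction of $\Lambda$ to $\Delta_\eta$.

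We prove by induction on $j$ that $s_{c_j\Lambda_\eta}\equiv0$ for all $\eta$. Assume this for smaller indices. For $0\le t<\omega_{j+1}-\omega_j$ and $k\ge0$, the identities (5) give

$$u_{\Lambda_\eta}(\omega_j+\rho^kt)=s_{c_j\Lambda_\eta}(\rho^kt)=u_{p_0^k\Lambda_\eta}(\omega_j+t).$$

Letting $\eta\downarrow0$ in the outer terms yields

$$\int p_0^k\,u_p(\omega_j+t)\,d\Lambda(p)=0\qquad(k\ge0).$$

The image of the measure $u_p(\omega_j+t)\,d\Lambda(p)$ under $p\mapsto p_0$ therefore vanishes. Evaluating it on $[\eta,1]$ gives $s_{c_j\Lambda_\eta}(t)=0$. Scaling extends this to all $t$, which completes the induction.

By Lemma A.2, $s_{P\Lambda_\eta}\equiv0$ for every polynomial $P(x)$. By (5), it follows that $\int P\,d\Lambda_\eta=u_{P\Lambda_\eta}(1)=0$. Thus $\Lambda_\eta=0$ for every $\eta$, and $\Lambda=0$. □

## F. Proof of Proposition 6.7

**(a)** Take $v_0<v_1<v_2$. For $\rho=1/2$, a fair choice between two tokens makes $H$ uniform between their values. The uniform law on $[v_0,v_2]$ is a mixture of those on $[v_0,v_1]$ and $[v_1,v_2]$. This gives two different mixing measures with the same law of $H$, and a nontrivial linear relation obeyed by every $F_G$.

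**(b)** Let $b=(b_1,b_2,b_3)$ be a row or column of the magic square

$$\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}.$$

Let $p^{(b)}$ be the law of $Y+\sum_ib_i\epsilon_i$, where $Y$ is uniform on $\{0,\dots,15\}$, the $\epsilon_i$ are fair bits, and all are independent. These six laws charge every point of $\{0,\dots,30\}$. They are distinct because $\prod_i(1+z^{b_i})$ determines the entries of $b$.

Under $p^{(b)}$, the state is the sum of a term whose law does not depend on $b$ and three independent uniform variables on $[0,b_i]$. With $z=e^{-s}$, the sum of the uniforms has Laplace transform

$$\frac{\prod_i(1-z^{b_i})}{b_1b_2b_3s^3}=\frac{1-z^{15}-\sum_i(z^{b_i}-z^{15-b_i})}{b_1b_2b_3s^3}.$$

The rows and the columns both partition $\{1,\dots,9\}$. We therefore have the nontrivial relation

$$\sum_{\text{rows}}b_1b_2b_3\,\pi_{p^{(b)}}=\sum_{\text{columns}}b_1b_2b_3\,\pi_{p^{(b)}}.$$

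**(c)** The image of $v$ is an interval, so it contains $H$. Since $F_{G,v}(\delta_x)=G(v(x))$, we get $\sup_\nu|F_{G,v}(\nu)|\le\sup_x|F_{G,v}(\delta_x)|$. The variance of the first coordinate is a nonzero continuous functional that vanishes at point masses, so it cannot be approximated.

**(d)** Theorem 1.2 of Shmerkin (2014) states that, for fixed distinct values and for $\rho$ outside a set of Hausdorff dimension zero, $\pi_p$ is absolutely continuous for every $p\in\Delta^\circ$ with $-\sum_ap_a\log p_a>\log(1/\rho)$. When $\rho>1/(K+1)$, these $p$ form a nonempty open set, on which $p_1$ takes uncountably many values.

Uncountably many absolutely continuous probability measures cannot be pairwise singular. Hence there are $p,p'$ with $p_1\ne p_1'$ whose common part $\pi_p\wedge\pi_{p'}$ has mass $m>0$. Integrate

$$(G-p_1)^2+(G-p_1')^2\ge\tfrac12(p_1-p_1')^2$$

against this common part. The claim follows with $c=m(p_1-p_1')^2/2$. □
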